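# Exact bounds for Studniarski derivatives of weak perturbation maps without the domination property

Claude

*Autonomous unpublished manuscript*

**Abstract** A formula of Anh expresses the $m$th-order Studniarski derivative of the weak perturbation map of a constrained set-valued problem through derivatives of the data. For finite dimensional decision and objective spaces, we weaken its compactness and qualification assumptions, and we replace its proto-differentiability and subregularity assumptions by a necessary and sufficient condition. Next, we drop the domination assumption. Here the cone is pointed, the parameter space is finite dimensional, and the data are closed, locally bounded, semi-differentiable and satisfy a kernel condition. At a properly efficient value, we find all maps that can occur as the derivative in nonzero directions. In a nested family of ordering cones, the formula holds for all but countably many of the cones for which the reference value is weakly efficient. Finally, for $p\ge2$ objectives and data whose difference quotients converge at the rate $O(t)$, an integral test describes exactly the remainder bounds that are guaranteed for almost every such cone.

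**Keywords** Studniarski derivative · Weak perturbation map · Domination property · Dilating cones · Sensitivity analysis · Set-valued optimization

**Mathematics Subject Classification** 49J52 · 49J53 · 90C29 · 90C31

## 1 Introduction

In vector optimization, sensitivity analysis describes by generalized derivatives how efficient values move with a parameter. First-order results can be found in [9,17,21]. The higher-order derivative due to Studniarski [19] was applied to perturbation maps in [3,6,20].

Our starting point is Theorem 4.1 of Anh [1]. Let $H(u)=F(u,X(u))$ be the feasible-objective map of a constrained set-valued optimization problem (CSOP), and let $S(u)=\mathrm{WMin}_CH(u)$. That theorem gives

$$D^mS(u_0,y_0)(u)=\mathrm{WMin}_C\,G(u),\tag{1}$$

where $G(u)$ is the union of the sets $D^mF((u_0,x_0),y_0)(u,x)$ over $x\in DX(u_0,x_0)(u)$. Apart from finite dimensionality, its assumptions are of three kinds.

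- The maps $X$ and $H$ are directionally compact, $DX(u_0,x_0)(0)=\{0\}$, and $D^mH(u_0,y_0)(0)\cap(-C)=\{0\}$. In particular, the feasible sets collapse to a point in the given direction.
- The maps $X$ and $H$ are proto-differentiable, and two directional subregularity conditions hold. One of them involves the unknown graph of $S$.
- Near $u_0$, one has $H(u)\subseteq S(u)+\widetilde C$ for a closed convex cone $\widetilde C\subseteq\operatorname{int}C\cup\{0\}$.

For further results on perturbation maps, see [2,14,22]. Luc, Soleimani-damaneh and Zamani [11] studied semi-differentiability of the efficient value map. Recently, Bao and Cao [4] obtained second-order formulae for this map from the data, allowing several optimal decisions. Both papers use uniform Henig efficiency, that is, one dilating cone must serve for all nearby efficient values. This property and the domination property above already fail for a least squares problem with two objectives (Example 4.1). On the quantitative side, Bednarczuk [5] derived Hölder estimates for minimal points from a growth condition on the rate of containment.

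These observations lead us to ask what remains true without such conditions. We prove three theorems.

1. Theorem 4.1 contains Theorem 4.1 of [1]. Under weaker assumptions of the first kind and none of the second kind, it computes $D^mS$ and characterizes (1). It requires either domination or, for closed-valued $H$ on a separable space, a pointed cone outside a countable subset of a nested family $(C_\lambda)$.
2. Theorem 4.2 concerns closed, locally bounded, semi-differentiable data with a kernel condition, at a properly efficient value. It bounds $D^mS$ from both sides by maps computed from $G$. For a finite dimensional parameter, the bounds agree for all but countably many $\lambda$, and every closed homogeneous map between them is attained in nonzero directions. For a fixed cone, this decides exactly when the derivatives of the data force (1) in such directions.
3. Theorem 4.3 assumes in addition that the difference quotients of the data converge at the rate $O(t)$. For $p\ge2$ objectives, a nondecreasing $\psi$ bounds the remainder in (1), for every such problem and almost every admissible $\lambda$, if and only if $\int_0^1\psi^{-p}<\infty$.

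Several tools are classical. Dilating cones go back to Henig [7], and we use set convergence with directions at infinity as in [15]. Using monotonicity in a parameter to discard a small set of its values is a familiar device, see [18]. A result for almost all weights in linear scalarization is given in [8]. The construction for Theorem 4.3 uses McShane's extension formula [12].

Section 2 fixes the notation and the family of cones. In Sect. 3, we recall Studniarski derivatives and study weak efficient points of converging sets. Section 4 contains the sensitivity results and examples, and Sect. 5 lists some open questions.

## 2 Preliminaries

Let $U,W,Y$ be real normed spaces with $\dim W<\infty$ and $1\le p:=\dim Y<\infty$. Let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Closed unit balls are denoted by $\mathbb B$, and $t_n\downarrow0$ means $t_n>0$, $t_n\to0$. For $A\subseteq Y$, put

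$$\mathrm{WMin}_CA:=\{y\in A\mid A\cap(y-\operatorname{int}C)=\emptyset\}.$$

For pointed $C$, put also $\mathrm{Min}_CA:=\{y\in A\mid A\cap(y-C)=\{y\}\}$.

We write $A_n\to K$ for Painlevé–Kuratowski convergence. Every sequence of subsets of $Y$ has a subsequence converging to a closed, possibly empty, set [15, Theorem 4.18]. For $r>0$, let

$$d_r(A,B):=\inf\{\delta\ge0\mid A\cap r\mathbb B\subseteq B+\delta\mathbb B,\ \ B\cap r\mathbb B\subseteq A+\delta\mathbb B\}.$$

*Whenever the cones $C_\lambda$ below are used, $C$ is assumed to be pointed.* Fix $e\in\operatorname{int}C$ and a linear functional $\ell$, positive on $C\setminus\{0\}$, with $\ell(e)=1$. For $\lambda>0$, define

$$\pi y:=y-\ell(y)e,\qquad T_\lambda y:=\pi y+\lambda\ell(y)e,\qquad C_\lambda:=T_\lambda^{-1}C.$$

Thus $C_1=C$. For $C=\mathbb R^p_+$, $e=(1,\dots,1)$ and $\ell$ the arithmetic mean, passing to $C_\lambda$ amounts to adding $\lambda-1$ times the mean to each objective.

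The function $q(y):=\min\{s\mid\pi y+se\in C\}$ is finite, nonnegative and sublinear. It depends only on $\pi y$ and vanishes exactly on $\mathbb Re$. We have

$$C_\lambda=\{y\mid q(y)\le\lambda\ell(y)\},\qquad\operatorname{int}C_\lambda=\{y\mid q(y)<\lambda\ell(y)\}.\tag{2}$$

In this setting, we use the equivalent norm $\|y\|:=\max\{q(y),q(-y),|\ell(y)|\}$ and abbreviate the subscript $C_\lambda$ to $\lambda$. By (2), $\ell>0$ on $C_\lambda\setminus\{0\}$, and for $\lambda<\mu$,

$$C_\lambda\setminus\{0\}\subseteq\operatorname{int}C_\mu,\qquad\mathrm{WMin}_\mu A\subseteq\mathrm{Min}_\lambda A\subseteq\mathrm{WMin}_\lambda A.\tag{3}$$

**Remark 2.1** If $A\cap(y-C_\lambda)$ is nonempty and compact, then any minimizer of $\ell$ on this set belongs to $\mathrm{Min}_\lambda A$.

## 3 Studniarski derivatives and limits of weak efficient points

Fix an integer $m\ge1$, a map $\Phi:U\rightrightarrows Y$ and a point $(u_0,y_0)$, which need not lie in $\operatorname{gr}\Phi$. Put $\Phi_t(u):=t^{-m}(\Phi(u_0+tu)-y_0)$.

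**Definition 3.1** (see [1])

(i) The *upper Studniarski derivative* $D^m\Phi(u_0,y_0)(u)$ consists of the limits of sequences $v_n\in\Phi_{t_n}(u_n)$ with $t_n\downarrow0$ and $u_n\to u$.

(ii) The *lower Studniarski derivative* $D^m_l\Phi(u_0,y_0)(u)$ consists of those $v$ for which $d(v,\Phi_t(u'))\to0$ as $t\downarrow0$, $u'\to u$.

(iii) The map $\Phi$ has an *$m$th-order semi-derivative* at $(u_0,y_0)$ if these sets agree for every $u$.

We omit the base point when it is clear and write $D$ for $D^1$. By a diagonal argument, $D^m\Phi$ has a closed graph. It is also *$m$-homogeneous*, that is, $D^m\Phi(su)=s^mD^m\Phi(u)$ for $s>0$.

**Definition 3.2** The *escape set* of a sequence of sets $A_n\subseteq Y$ consists of all limits of $a_k/\|a_k\|$ with $a_k\in A_{n_k}$, $n_k\to\infty$ and $\|a_k\|\to\infty$.

We call $(K,Z)$ a *limit pair*, and $K$ a *limit set*, of $\Phi$ in the direction $u$ if, for some $t_n\downarrow0$ and $u_n\to u$, the sequence $\Phi_{t_n}(u_n)$ converges to $K$ and has escape set $Z$. The union of these sets $Z$ is denoted by $D^m_\infty\Phi(u)$.

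Passing to subsequences shows that $D^m\Phi(u)$ is the union of all limit sets. Likewise, $D^m_\infty\Phi(u)$ is the set of limits of $v_n/\|v_n\|$ with $v_n\in\Phi_{t_n}(u_n)$, $\|v_n\|\to\infty$, $t_n\downarrow0$ and $u_n\to u$.

Part (i) of the next proposition is a form of the classical closedness of weak efficiency, cf. [13].

**Proposition 3.1** *Let $A_n\to K$ with escape set $Z$, and let $v_n\in A_n$, $v_n\to v$.*

*(i) If $v_n\in\mathrm{WMin}_CA_n$ for all $n$, then*

$$v\in\mathrm{WMin}_CK\quad\text{and}\quad Z\cap(-\operatorname{int}C)=\emptyset.\tag{4}$$

*(ii) If (4) holds and $\widetilde C\subseteq\operatorname{int}C\cup\{0\}$ is a closed cone, then*

$$\sup\{\|a-v_n\|\mid a\in A_n\cap(v_n-\widetilde C)\}\to0.$$

*Proof* (i) Clearly $v\in K$. If $a\in K\cap(v-\operatorname{int}C)$, take $a_n\in A_n$ with $a_n\to a$. Then $a_n-v_n\in-\operatorname{int}C$ for large $n$, which is impossible. If $a_k/\|a_k\|\to z\in-\operatorname{int}C$ as in Definition 3.2, then $(a_k-v_{n_k})/\|a_k\|\to z$, and the same contradiction follows.

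(ii) Otherwise, along a subsequence, there are $c_n\in\widetilde C$, bounded away from $0$, with $v_n-c_n\in A_n$. If $(c_n)$ has a cluster point $c$, then $c\in\operatorname{int}C$ and $v-c\in K$. If not, then $\|c_n\|\to\infty$, and a cluster point of $-c_n/\|c_n\|$ belongs to $Z\cap(-\operatorname{int}C)$. Both cases contradict (4). □

**Proposition 3.2** *Let $(\Gamma_\lambda)_{\lambda>0}$ be subsets of a separable metric space. Then $\Gamma_\lambda\subseteq\operatorname{cl}\bigcup_{\mu>\lambda}\Gamma_\mu$ for all but countably many $\lambda$.*

*Proof* Take a countable base $(O_j)$. If the inclusion fails at $\lambda$, some $O_j$ meets $\Gamma_\lambda$ but no $\Gamma_\mu$ with $\mu>\lambda$. Then $\lambda=\sup\{\mu\mid O_j\cap\Gamma_\mu\ne\emptyset\}$, so $\lambda$ is determined by $j$. □

The following quantitative statement is needed only for Theorem 4.3. Its exceptional set does not depend on the perturbed set $B$.

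**Proposition 3.3** *Let $0<a<b$ and $R>0$. There is $c>0$ with the following property. For each closed $A\subseteq Y$ and $\delta,\varepsilon\in(0,1]$, there is a set $\Lambda\subseteq[a,b]$ of Lebesgue measure at most $c\delta\varepsilon^{-p}$ such that*

$$d_R(\mathrm{WMin}_\lambda A,\mathrm{WMin}_\lambda B)\le\varepsilon\quad\text{for all }\lambda\in[a,b]\setminus\Lambda,$$

*whenever $B$ is closed and, for some $r\ge R+1$,*

$$(A\cup B)\cap\big((R+2)\mathbb B-C_b\big)\subseteq r\mathbb B,\qquad d_r(A,B)\le\delta.\tag{5}$$

*Proof* Choose $\kappa$ with $\|y\|\le\kappa\ell(y)$ on $C_b$, and put $c_0:=b+2\kappa(1+b)$ and $\eta:=2c_0\delta/\varepsilon$.

*Step 1.* Assume (5) and $a\le\mu<\mu+\eta\le b$. We show that each $v\in\mathrm{WMin}_{\mu+\eta}A$ with $\|v\|\le R+1$ is within $\varepsilon/2$ of a point of $\mathrm{Min}_\mu B$.

Take $y\in B$ with $\|y-v\|\le\delta$. By (5), $B\cap(y-C_\mu)$ is compact and lies in $r\mathbb B$. Hence it contains some $w\in\mathrm{Min}_\mu B$, and there is $z\in A$ with $\|z-w\|\le\delta$. Since $v-z\notin\operatorname{int}C_{\mu+\eta}$,

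$$(\mu+\eta)\big(\ell(y-w)-2\delta\big)\le(\mu+\eta)\ell(v-z)\le q(v-z)\le\mu\ell(y-w)+2\delta.$$

Thus $\eta\,\ell(y-w)\le2(1+b)\delta$, and $\|v-w\|\le c_0\delta/\eta=\varepsilon/2$. The same statement holds with $A$ and $B$ interchanged.

*Step 2.* For $v,v'\in\mathrm{WMin}_aA$, (2) gives $a|\ell(v-v')|\le\|\pi(v-v')\|$. Therefore

$$\|v-v'\|\le\max\{1,1/a\}\,\|\pi v-\pi v'\|.$$

The range of $\pi$ has dimension $p-1$. So $(\mathrm{WMin}_aA)\cap(R+1)\mathbb B$ is a union of $N\le c_1\varepsilon^{1-p}$ nonempty sets $O_j$ of diameter at most $\varepsilon/2$, with $c_1$ independent of $A$ and $\varepsilon$. Put

$$\lambda_j:=\sup\{\mu\in[a,b]\mid O_j\cap\mathrm{WMin}_\mu A\ne\emptyset\}.$$

Let $\Lambda$ consist of the points of $[a,b]$ at distance at most $\eta$ from $\{a,b,\lambda_1,\dots,\lambda_N\}$. Its measure is at most $2\eta(N+2)\le4c_0(c_1+2)\delta\varepsilon^{-p}$.

*Step 3.* Let $\lambda\in[a,b]\setminus\Lambda$. If $v\in\mathrm{WMin}_{\lambda-\eta}A$ and $\|v\|\le R+1$, then $v\in O_j$ for some $j$ with $\lambda_j\ge\lambda-\eta$. Hence $\lambda_j>\lambda+\eta$, and $O_j$ contains a point $v'\in\mathrm{WMin}_{\lambda+\eta}A$. It satisfies $\|v-v'\|\le\varepsilon/2$ and $\|v'\|\le R+1$.

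For $v\in(\mathrm{WMin}_\lambda A)\cap R\mathbb B$, Step 1 applied to $v'$ gives a point of $\mathrm{Min}_\lambda B$ within $\varepsilon$ of $v$. For $w\in(\mathrm{WMin}_\lambda B)\cap R\mathbb B$, Step 1 gives $v\in\mathrm{Min}_{\lambda-\eta}A$ within $\varepsilon/2$ of $w$. Then $v'\in\mathrm{WMin}_\lambda A$ is within $\varepsilon$ of $w$. □

## 4 Sensitivity analysis of (CSOP)

### 4.1 Studniarski derivatives of weak perturbation maps

In this subsection, $H:U\rightrightarrows Y$ is arbitrary and derivatives are taken at a fixed point $(u_0,y_0)$. Define

$$S(u):=\mathrm{WMin}_CH(u),\qquad S_\lambda(u):=\mathrm{WMin}_\lambda H(u),\qquad P_\lambda(u):=\mathrm{Min}_\lambda H(u).$$

We say that *domination holds* if $H(u)\subseteq S(u)+\widetilde C$ for all $u$ near $u_0$, where $\widetilde C\subseteq\operatorname{int}C\cup\{0\}$ is a fixed closed convex cone.

Let $E_C(u)$ be the union of the sets $\mathrm{WMin}_CK$ over all limit pairs $(K,Z)$ of $H$ in the direction $u$ with $Z\cap(-\operatorname{int}C)=\emptyset$.

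**Proposition 4.1**

*(i) For every $u$, $D^mS(u)\subseteq E_C(u)$. Equality holds under domination.*

*(ii) If $H$ has closed values near $u_0$ and $\lambda<\mu$, then $E_\mu(u)\subseteq D^mP_\lambda(u)$ for every $u$.*

*(iii) If $H$ has closed values near $u_0$ and $U$ is separable, then, for all but countably many $\lambda$,*

$$D^mP_\lambda(u)=D^mS_\lambda(u)=E_\lambda(u)\quad\text{for all }u\in U.$$

*Proof* (i) Let $v_n\in\mathrm{WMin}_CH_{t_n}(u_n)$ tend to $v$, where $t_n\downarrow0$ and $u_n\to u$. Pass to a subsequence along which $H_{t_n}(u_n)$ converges. Proposition 3.1(i) gives $v\in E_C(u)$.

Conversely, let $v\in E_C(u)$. Take a corresponding sequence $A_n=H_{t_n}(u_n)$ and points $v_n\in A_n$ tending to $v$. For large $n$, domination provides $w_n\in(\mathrm{WMin}_CA_n)\cap(v_n-\widetilde C)$. By Proposition 3.1(ii), $w_n\to v$.

(ii) For $v\in E_\mu(u)$, choose $A_n$ and $v_n$ in the same way. By (3), Proposition 3.1(ii) applies with $C_\mu,C_\lambda$ in place of $C,\widetilde C$. So the sets $A_n\cap(v_n-C_\lambda)$ are compact for large $n$ and shrink to $v$. By Remark 2.1, they meet $\mathrm{Min}_\lambda A_n$.

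(iii) Apply Proposition 3.2 to $\operatorname{gr}E_\lambda\subseteq U\times Y$. Since $\operatorname{gr}D^mP_\lambda$ is closed, for all but countably many $\lambda$ we get

$$\operatorname{gr}E_\lambda\subseteq\operatorname{cl}\bigcup_{\mu>\lambda}\operatorname{gr}E_\mu\subseteq\operatorname{gr}D^mP_\lambda\subseteq\operatorname{gr}D^mS_\lambda\subseteq\operatorname{gr}E_\lambda.\qquad\square$$

### 4.2 Sensitivity formulae for (CSOP)

Let $X:U\rightrightarrows W$ and $F:U\times W\rightrightarrows Y$. The problem under study is

$$\mathrm{WMin}_C\,F(u,x)\quad\text{subject to}\quad x\in X(u).\tag{CSOP}$$

From now on, $H(u):=\bigcup_{x\in X(u)}F(u,x)$ and $y_0\in S(u_0)$. Fix a nonempty set $M$ of decisions $\bar x\in X(u_0)$ with $y_0\in F(u_0,\bar x)$, and put

$$G(u):=\bigcup_{\bar x\in M}\ \bigcup_{x\in DX(u_0,\bar x)(u)}D^mF((u_0,\bar x),y_0)(u,x).$$

The choice $M=\{x_0\}$ gives the set in (1). For $\bar x\in M$, write

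$$X^{\bar x}_t(u):=\frac{X(u_0+tu)-\bar x}{t},\qquad F^{\bar x}_t(u,x):=\frac{F(u_0+tu,\bar x+tx)-y_0}{t^m}.$$

We use the following conditions. The last two refer to a direction $u$.

**(A1)** If $\bar x\in M$, $x\in DX(u_0,\bar x)(0)$ and $0\in D^mF((u_0,\bar x),y_0)(0,x)$, then $x=0$.

**(A2)** If $t_n\downarrow0$, $u_n\to u$ and $v_n\in H_{t_n}(u_n)$ converges, then one can choose $\xi_n\in X(u_0+t_nu_n)$ with $y_0+t_n^mv_n\in F(u_0+t_nu_n,\xi_n)$ so that $(\xi_n)$ has a cluster point in $M$.

**(A3)** $D^m_\infty H(u)\cap(-\operatorname{int}C)=\emptyset$.

Kernel conditions like (A1), and the normalization argument below, are standard in chain rules, cf. [1,4,10].

**Proposition 4.2** *Assume (A1) and (A2). Let $t_n\downarrow0$, $u_n\to u$, and let $v_n\in H_{t_n}(u_n)$ converge. Then there are $\bar x\in M$ and, along a subsequence, convergent points $x_n$ with*

$$x_n\in X^{\bar x}_{t_n}(u_n),\qquad v_n\in F^{\bar x}_{t_n}(u_n,x_n).\tag{6}$$

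*In particular, $D^mH(u)\subseteq G(u)$.*

*Proof* By (A2), we may assume $\xi_n\to\bar x\in M$. Then $x_n:=(\xi_n-\bar x)/t_n$ satisfies (6). Suppose that $\|x_n\|\to\infty$, and put $s_n:=t_n\|x_n\|\to0$. Then

$$\frac{x_n}{\|x_n\|}\in X^{\bar x}_{s_n}\Big(\frac{u_n}{\|x_n\|}\Big),\qquad\frac{v_n}{\|x_n\|^m}\in F^{\bar x}_{s_n}\Big(\frac{u_n}{\|x_n\|},\frac{x_n}{\|x_n\|}\Big).$$

A cluster point of $x_n/\|x_n\|$ violates (A1). Hence $(x_n)$ has a convergent subsequence. □

**Theorem 4.1** *(i) Assume (A1)–(A3) and domination, and let $K$ range over the limit sets of $H$ in the direction $u$. Then each $K$ is contained in $G(u)$, and*

$$D^mS(u)=\bigcup_K\mathrm{WMin}_CK.\tag{7}$$

*Moreover, $D^mS(u)=\mathrm{WMin}_CG(u)$ if and only if*

$$\mathrm{WMin}_CG(u)\subseteq D^mH(u)\quad\text{and}\quad\mathrm{WMin}_CK\subseteq\mathrm{WMin}_CG(u)\ \text{ for every }K.\tag{8}$$

*(ii) Let $C$ be pointed, $U$ be separable, and $H$ have closed values near $u_0$. For all $\lambda$ outside a countable set independent of $u$, statement (i), with $C_\lambda,S_\lambda$ in place of $C,S$, is true without domination.*

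*Proof* Proposition 4.2 gives $K\subseteq G(u)$. By (A3), the right-hand side of (7) is $E_C(u)$. So (7) follows from Proposition 4.1(i), or from Proposition 4.1(iii) in case (ii).

If $D^mS(u)=\mathrm{WMin}_CG(u)$, then (7) implies (8). Conversely, assume (8). By (7), $D^mS(u)\subseteq\mathrm{WMin}_CG(u)$. Each $v\in\mathrm{WMin}_CG(u)$ lies in some $K$. Since $K\subseteq G(u)$, we get $v\in\mathrm{WMin}_CK\subseteq D^mS(u)$. □

**Remark 4.1** The assumptions of Theorem 4.1 in [1] imply those of part (i), with $M=\{x_0\}$, together with (8).

- Compactness of $X$ in the direction $u$ means that every sequence $\xi_n\in X(u_0+t_nu_n)$ has $x_0$ as a cluster point. This gives (A2), while $DX(u_0,x_0)(0)=\{0\}$ gives (A1).
- Let $v_n\in H_{t_n}(u_n)$, $\|v_n\|\to\infty$ and $v_n/\|v_n\|\to z$. With $s_n:=t_n\|v_n\|^{1/m}$, we have
$$v_n/\|v_n\|\in H_{s_n}\big(u_n/\|v_n\|^{1/m}\big).\tag{9}$$
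Compactness of $H$ gives $s_n\to0$ along a subsequence, so $z\in D^mH(0)$. Hence $D^mH(0)\cap(-C)=\{0\}$ implies (A3).
- The proto-differentiability and subregularity assumptions are used in [1, Propositions 4.2, 4.3] to obtain $G(u)\subseteq D^mH(u)$ and $D^mS(u)\subseteq\mathrm{WMin}_CD^mH(u)$. By Proposition 4.2 above and (7), these inclusions imply (8).

Formula (7) also applies when (1) is false. Take $m=1$, $C=\mathbb R_+$, $F(u,x)=\{x\}$, $X(0)=\{0\}$ and $X(u)=\{u\sin(1/u)\}$ for $u\ne0$. At the origin, (7) gives $DS(1)=[-1,1]$, whereas $\mathrm{WMin}_CG(1)=\{-1\}$.

We next impose conditions on $X$ and $F$ alone. They include semi-differentiability, which is not assumed in [1].

**(B)** The cone $C$ is pointed, and the graphs of $X$ and $F$ are closed. The sets $\{(x,y)\mid x\in X(u),\ y\in F(u,x)\}$ are bounded uniformly for $u$ near $u_0$. The set $M$ consists of all $\bar x\in X(u_0)$ with $y_0\in F(u_0,\bar x)$, and (A1) holds. For each $\bar x\in M$, the map $X$ has a first-order semi-derivative at $(u_0,\bar x)$, and $F$ has an $m$th-order semi-derivative at $((u_0,\bar x),y_0)$.

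Put

$$\lambda^*:=\sup\{\lambda>0\mid y_0\in S_\lambda(u_0)\}\in[1,+\infty].$$

For $\lambda>\lambda^*$, the value $y_0$ is not weakly efficient. The original cone satisfies $1<\lambda^*$ exactly when $y_0$ is properly efficient in $H(u_0)$ in the sense of Henig. This requirement concerns only the point $y_0$ of the unperturbed problem.

**Proposition 4.3** *Assume (B). Then $H$ has closed values near $u_0$, (A2) holds in every direction, and $D^m_lH=D^mH=G$. For $\lambda<\lambda^*$ and $u\in U$,*

$$D^m_\infty H(u)\cap(-C_\lambda)=\emptyset.\tag{10}$$

*Consequently, for each $r>0$, the sets $H_t(u)\cap(r\mathbb B-C_\lambda)$ are bounded uniformly for small $t$.*

*Proof* Closedness and uniform boundedness show that $H$ has compact values near $u_0$. They also show that if $u_n'\to u_0$, $\xi_n\in X(u_n')$ and $y_n\in F(u_n',\xi_n)$, then $(\xi_n,y_n)$ is bounded and each cluster point $(\xi,y)$ satisfies $\xi\in X(u_0)$, $y\in F(u_0,\xi)$. This gives (A2), and so $D^mH\subseteq G$.

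Let $x\in DX(u_0,\bar x)(u)$ and $v\in D^mF((u_0,\bar x),y_0)(u,x)$. Given $t_n\downarrow0$ and $u_n\to u$, the semi-derivatives provide first $x_n\to x$ and then $v_n\to v$ satisfying (6). Hence $G\subseteq D^m_lH$.

Suppose that (10) fails. Then there are $v_n\in H_{t_n}(u_n)$ with $\|v_n\|\to\infty$ and $v_n/\|v_n\|\to z\in-C_\lambda$. Fix $\mu\in(\lambda,\lambda^*)$. By (3), $z\in-\operatorname{int}C_\mu$ and $y_0\in\mathrm{Min}_\mu H(u_0)$.

The bounded sequence $y_0+t_n^mv_n$ has all its cluster points in $H(u_0)\cap(y_0-C_\mu)=\{y_0\}$. Thus $s_n\to0$ in (9), and $z\in D^mH(0)=D^m_lH(0)$. It follows that $H_t(0)$ meets $-\operatorname{int}C_\mu$ for small $t$, contrary to $y_0\in S_\mu(u_0)$.

Finally, points $v_n\in H_{t_n}(u)\cap(r\mathbb B-C_\lambda)$ with $t_n\downarrow0$ and $\|v_n\|\to\infty$ would contradict (10). □

Define $Q_\lambda:U\rightrightarrows Y$ by

$$\operatorname{gr}Q_\lambda:=\operatorname{cl}\{(u,v)\mid v\in\mathrm{WMin}_\mu G(u)\text{ for some }\mu>\lambda\}.$$

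This map is $m$-homogeneous and is computed from $G$ alone.

**Theorem 4.2** *Assume (B).*

*(i) For all $\lambda\in(0,\lambda^*)$ and $u\in U$,*

$$Q_\lambda(u)\subseteq D^mP_\lambda(u)\subseteq D^mS_\lambda(u)\subseteq\mathrm{WMin}_\lambda G(u).\tag{11}$$

*(ii) If $U$ is separable, then, for all but countably many $\lambda\in(0,\lambda^*)$,*

$$D^mP_\lambda(u)=D^mS_\lambda(u)=\mathrm{WMin}_\lambda G(u)\quad\text{for all }u\in U.$$

*(iii) Let $\dim U<\infty$ and $\lambda\in(0,\lambda^*)$. Let $\Sigma:U\rightrightarrows Y$ be $m$-homogeneous with a closed graph, and let $Q_\lambda(u)\subseteq\Sigma(u)\subseteq\mathrm{WMin}_\lambda G(u)$ for all $u$. Then $F$ can be replaced by a map $\widehat F$, preserving (B), $F(u_0,\cdot)$ and all derivatives $D^mF((u_0,\bar x),y_0)$ with $\bar x\in M$, so that the new weak perturbation map satisfies*

$$D^m\widehat S_\lambda(u)=\Sigma(u)\quad\text{for all }u\ne0.$$

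*In particular, for $u\ne0$, formula (1) for $C_\lambda$ holds after every such replacement if and only if $Q_\lambda(u)=\mathrm{WMin}_\lambda G(u)$.*

*Proof* By Proposition 4.3, $G(u)$ is the only limit set of $H$ in the direction $u$, and $E_\mu(u)=\mathrm{WMin}_\mu G(u)$ for $\mu<\lambda^*$. By (3), it suffices to use $\mu\in(\lambda,\lambda^*)$ in the definition of $Q_\lambda$. So (i) follows from Proposition 4.1(i), (ii) and the closedness of $\operatorname{gr}D^mP_\lambda$. Part (ii) follows from Proposition 4.1(iii).

For (iii), assume $u_0=0$ and $y_0=0$. By homogeneity, it is enough to treat $\|u\|=1$. In Definition 3.1(i), we may then take $\|u_n\|=1$, after replacing $t_n$ by $t_n\|u_n\|$.

*Step 1: reaching the lower bound.* Take $\rho_k$ strictly decreasing to $1$ with $\lambda\rho_1<\lambda^*$. By (11), $\operatorname{gr}D^mS_{\lambda\rho_k}\subseteq\operatorname{gr}Q_\lambda$. By compactness, there are $\tau_k$, strictly decreasing to $0$, such that

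$$d\big((u,v),\operatorname{gr}Q_\lambda\big)\le1/k\quad\text{if }0<t\le\tau_k,\ \|u\|=1,\ v\in k\mathbb B\cap\mathrm{WMin}_{\lambda\rho_k}H_t(u).\tag{12}$$

Choose a continuous nondecreasing $\rho:[0,\infty)\to[1,\rho_1]$ with $\rho(0)=1$ and $\rho(\tau_{k+1})=\rho_k$. Put

$$F^1(u,x):=T_{\rho(\|u\|)}F(u,x),$$

and denote the associated maps by $H^1$ and $S^1_\lambda$. The operators $T_{\rho(\|u\|)}$ are invertible, continuous in $u$, and equal to the identity at $u=0$. Hence (B), $F(0,\cdot)$ and the upper and lower derivatives are preserved. By (2), for $\|u\|=1$,

$$\mathrm{WMin}_\lambda H^1_t(u)=T_{\rho(t)}\mathrm{WMin}_{\lambda\rho(t)}H_t(u).$$

For $t\in[\tau_{k+1},\tau_k]$, this set lies in $T_{\rho(t)}\mathrm{WMin}_{\lambda\rho_k}H_t(u)$. Since $T_{\rho(t)}$ tends to the identity, (12) gives $D^mS^1_\lambda(u)\subseteq Q_\lambda(u)$ for $\|u\|=1$.

*Step 2: adding the prescribed directions.* Let $\Gamma:=\{(u,v)\in\operatorname{gr}\Sigma\mid\|u\|=1\}$. If $\Gamma=\emptyset$, take $\widehat F=F^1$. Otherwise, choose a sequence $(u_k,v_k)\in\Gamma$ whose set of cluster points is $\Gamma$.

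Fix $k$. By Proposition 4.3, there are $w(t)\in H^1_t(u_k)$ with $w(t)\to v_k$ as $t\downarrow0$. For small $t$,

$$H^1_t(u_k)\cap\big(w(t)-e/k-C_\lambda\big)=\emptyset.\tag{13}$$

Indeed, points of these intersections would stay bounded by Proposition 4.3. They would cluster in $G(u_k)\cap(v_k-e/k-C_\lambda)$, which is empty because $v_k\in\mathrm{WMin}_\lambda G(u_k)$.

Choose $t_k$ strictly decreasing to $0$ so that (13) holds at $t_k$ and $w_k:=w(t_k)$ satisfies $\|w_k-v_k\|\le1/k$. Take $\xi_k\in X(t_ku_k)$ with $t_k^mw_k\in F^1(t_ku_k,\xi_k)$. Obtain $\widehat F$ by adding, for each $k$, the point $t_k^m(w_k-e/k)$ to $F^1(t_ku_k,\xi_k)$. Then, uniformly in $x$,

$$F^1(u,x)\subseteq\widehat F(u,x)\subseteq F^1(u,x)+o(\|u\|^m)\mathbb B.$$

The added points accumulate only in $\operatorname{gr}F^1$. So (B), $F(0,\cdot)$ and the derivatives are again preserved.

The parameters $t_ku_k$ are distinct, and by (13) each added value is weakly efficient. Every other point of $\operatorname{gr}\widehat S_\lambda$ belongs to $\operatorname{gr}S^1_\lambda$. Thus, for $\|u\|=1$,

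$$\Sigma(u)\subseteq D^m\widehat S_\lambda(u)\subseteq\Sigma(u)\cup Q_\lambda(u)=\Sigma(u).$$

The last assertion follows from (11) and the choice $\Sigma=Q_\lambda$. □

In the next example, Theorem 4.2 gives (1) for the original cone, although domination and uniform Henig efficiency fail.

**Example 4.1** Let $U=W=\mathbb R$, $C=\mathbb R^2_+$, $e=(1,1)$, $\ell(y)=(y_1+y_2)/2$, $m=2$ and $(u_0,y_0)=(0,0)$. Put

$$f(u,x):=\big((x-u)^2,(x+u)^2\big),\qquad F(u,x):=\{f(u,x)+h(u,x)\},\qquad X(u):=[-a,a],$$

where $h$ is any continuous map with $h(u,x)=o(u^2+x^2)$. For small $a>0$, (B) holds with $M=\{0\}$, $\lambda^*=\infty$ and $G(u)=f(u,\mathbb R)$.

At $f(u,x)-f(u,x')$, the functions $q$ and $\ell$ take the values $2|u||x-x'|$ and $x^2-x'^2$. By (2),

$$\mathrm{WMin}_\lambda G(u)=\{f(u,x)\mid\lambda|x|\le|u|\}=Q_\lambda(u).$$

Hence $D^2S(u)=\{f(u,x)\mid|x|\le|u|\}$, whatever $h$ is.

Here $DX(0,0)(0)=\mathbb R$, and $X$ is not directionally compact. Now take $h=0$. Any closed cone $\widetilde C\subseteq\operatorname{int}C\cup\{0\}$ lies in some $C_\lambda$ with $\lambda<1$. For $0<u<x<\min\{a,u/\lambda\}$, the point $f(u,x)$ belongs to $P_\lambda(u)\setminus S(u)$, and hence not to $S(u)+\widetilde C$. So domination fails.

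Moreover, for $0<u<a$, the efficient value $f(u,u)$ belongs to no $S_\mu(u)$ with $\mu>1$. So uniform Henig efficiency [4, Definition 2.4] fails as well.

The exceptional set in Theorem 4.2(ii) can contain any prescribed countable set.

**Example 4.2** Let $p\ge2$ and $Y_0:=\ker\ell$. Choose $\gamma\in(0,1]$ with $q\ge\gamma\|\cdot\|$ on $Y_0$. Take pairwise disjoint open balls $B_k$ of $Y_0$, with centers $a_k$ and radii $r_k$, such that

$$0\notin B_k,\qquad\|a_k\|+r_k\le1/k.$$

Let $(\lambda_k)$ be any positive sequence. Pick $z\in Y_0$ with $q(z)=\|z\|=1$, and $\varepsilon_k\in(0,\lambda_k/k]$ with $\varepsilon_k\le\gamma(r_k-\varepsilon_k)$. Put

$$v_k:=a_k+\varepsilon_k(z+e/\lambda_k),\qquad A_0:=\{0,a_1,a_2,\dots\},\qquad A:=A_0\cup\{v_1,v_2,\dots\}.$$

With $U=\mathbb R$ and $W=Y$, define

$$X(u):=|u|\big(A\cup(A_0-|u|e)\big),\qquad F(u,x):=\{u^{m-1}x\}.$$

At the origin, (B) holds, $\lambda^*=\infty$ and $G(1)=A$.

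For $y\in A\setminus\{v_k\}$, we have $\lambda_k\ell(v_k-y)\le\varepsilon_k\le q(v_k-y)$. Hence $v_k\in\mathrm{WMin}_{\lambda_k}G(1)$.

For $u>0$, we have $u^{-m}H_t(u)=A\cup(A_0-tue)$. The point $v_k$ is not weakly efficient in this set, since $v_k-(a_k-tue)\in\operatorname{int}C_{\lambda_k}$. All other points of the set are at distance at least $\varepsilon_k$ from $v_k$. Therefore $v_k\notin D^mS_{\lambda_k}(1)$, and (1) fails for every $C_{\lambda_k}$.

### 4.3 The remainder in the sensitivity formula

Fix $u\in U$. We measure the error in (1) by

$$\Delta_{\lambda,R}(t):=d_R\Big(\frac{S_\lambda(u_0+tu)-y_0}{t^m},\ \mathrm{WMin}_\lambda G(u)\Big),$$

under the following assumption on the data.

**(T)** For each $\bar x\in M$ and $r>0$, there is $L>0$ such that, for all small $t$ and all $x,x'\in r\mathbb B$,

$$d_r\big(X^{\bar x}_t(u),DX(u_0,\bar x)(u)\big)\le Lt,$$

$$d_r\big(F^{\bar x}_t(u,x),D^mF((u_0,\bar x),y_0)(u,x')\big)\le L(t+\|x-x'\|).$$

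For instance, (T) holds if $\operatorname{gr}X$ is a convex polyhedron and $F$ is a single-valued $C^{m+1}$ map whose derivatives of orders $1,\dots,m-1$ vanish at the points $(u_0,\bar x)$.

**Theorem 4.3** *Let $\psi:(0,1]\to(0,1]$ be nondecreasing.*

*(i) Suppose that $\int_0^1\psi(t)^{-p}\,dt<\infty$, and assume (B) and (T). Then, for almost every $\lambda\in(0,\lambda^*)$ and every $R>0$,*

$$\Delta_{\lambda,R}(t)\le\psi(t)\quad\text{for all sufficiently small }t.$$

*(ii) Suppose that $p\ge2$ and the integral diverges. For every $m$ and every family $(C_\lambda)$ as in Sect. 2, there is a problem satisfying (B) and (T), with $U=\mathbb R$, $u=1$ and $\lambda^*=\infty$, such that*

$$\limsup_{t\downarrow0}\frac{\Delta_{\lambda,1}(t)}{\psi(t)}=\infty\quad\text{for every }\lambda>0.$$

*Proof* (i) We first show that

$$d_r(H_t(u),G(u))=O(t)\quad\text{for each }r>0.\tag{14}$$

The set $M$ is compact. If $\bar x_n\in M\setminus\{\bar x\}$ tended to $\bar x\in M$, a cluster point of $(\bar x_n-\bar x)/\|\bar x_n-\bar x\|$ would violate (A1). Hence $M$ is finite.

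There is $r'$ such that, for small $t$, each $v\in H_t(u)\cap(r+1)\mathbb B$ lies in $F^{\bar x}_t(u,x)$ for some $\bar x\in M$ and $x\in X^{\bar x}_t(u)\cap r'\mathbb B$. Otherwise, a sequence of counterexamples with $r'=n$ and $t\le1/n$ would contradict Proposition 4.2.

Since $G=D^m_lH$, passage to the limit shows that each $v\in G(u)\cap r\mathbb B$ lies in $D^mF((u_0,\bar x),y_0)(u,x)$ for some $\bar x\in M$ and $x\in DX(u_0,\bar x)(u)\cap r'\mathbb B$.

In both cases, apply (T) with radius $\max\{r,r'\}+1$. Its first inequality replaces $x$ by a point of the other constraint set at distance $O(t)$. The second then moves $v$ by $O(t)$. This proves (14).

Fix $[a,b]\subseteq(0,\lambda^*)$ and $R>0$. By Proposition 4.3, there is $r\ge R+1$ with $H_t(u)\cap((R+3)\mathbb B-C_b)\subseteq r\mathbb B$ for small $t$. In the limit, $G(u)\cap((R+2)\mathbb B-C_b)\subseteq r\mathbb B$. By (14), $d_r(H_t(u),G(u))\le L't$ for some $L'>0$ and small $t$.

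For large $k$, apply Proposition 3.3 with $A=G(u)$, $\delta=L'2^{1-k}$ and $\varepsilon=\psi(2^{-k})$. The resulting sets $\Lambda_k$ have summable measures, because

$$2^{-k}\psi(2^{-k})^{-p}\le2\int_{2^{-k-1}}^{2^{-k}}\psi(t)^{-p}\,dt.$$

By the Borel–Cantelli lemma, almost every $\lambda\in[a,b]$ lies in only finitely many $\Lambda_k$. For such $\lambda$, large $k$ and $t\in[2^{-k},2^{1-k}]$, the choice $B=H_t(u)$ gives $\Delta_{\lambda,R}(t)\le\psi(2^{-k})\le\psi(t)$. Countably many choices of $a,b,R$ complete the proof of (i).

(ii) *Step 1: a divergent series.* Put $d:=p-1$, and let $\phi(s)$ be the measure of $\{t\in(0,1]\mid\psi(t)\le s\}$. The function $\phi$ is nondecreasing, $\phi(s)\to0$ as $s\downarrow0$, and $0<t<\phi(s)$ implies $\psi(t)\le s$. By Fubini's theorem,

$$p\int_0^\infty\phi(s)s^{-p-1}\,ds=\int_0^1\psi(t)^{-p}\,dt=\infty.$$

As $\phi\le1$, the divergence occurs at $0$. In particular, $\phi(s)>0$ for $s>0$. The substitution $s=cx^{-1/d}$ and the monotonicity of $\phi$ give

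$$\sum_{n\ge1}n^{1/d}\phi(cn^{-1/d})=\infty\quad\text{for every }c>0.\tag{15}$$

*Step 2: finite blocks.* Take $Y_0,\gamma,B_k,a_k,r_k$ as in Example 4.2. For $k=1,2,\dots$, we construct a finite set, called the $k$th block. The dependence on $k$ is suppressed.

Choose $\beta\in(0,r_k)$ with $k^2\beta\le\gamma(r_k-\beta)$. Let $B'$ be the closed ball of $Y_0$ with center $a_k$ and radius $\beta$. Put $\varepsilon_n:=\frac\beta2(2n)^{-1/d}$, and choose

$$\tfrac12\phi(\varepsilon_n/k)<t_n<\phi(\varepsilon_n/k),$$

with the $t_n$ distinct from each other and from those used in earlier blocks. Then $\varepsilon_n\ge k\psi(t_n)$. Define

$$\sigma_1:=1/k,\qquad\sigma_{n+1}:=\sigma_n+t_n/\varepsilon_n.$$

By (15), $\sigma_n\to\infty$. Let $N$ be the last index with $\sigma_N\le k$.

Starting from $A^0:=\{a_k\}$, we construct increasing sets $A^n$, $1\le n\le N$. Each $A^n$ has $2n+1$ points, $\pi(A^n)\subseteq B'$, $\ell\ge0$ on $A^n$, and

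$$\ell(y-y')\le\sigma_nq(y-y')\quad\text{for all }y,y'\in A^n.\tag{16}$$

Suppose that $A^{n-1}$ is given. Since $(2n-1)(2\varepsilon_n)^d<\beta^d$, a comparison of volumes gives $z_n\in B'$ at distance at least $2\varepsilon_n$ from $\pi(A^{n-1})$. Consider the McShane extension

$$\theta(y):=\min_{y'\in A^{n-1}}\big(\ell(y')+\sigma_nq(y-y')\big).$$

It depends only on $\pi y$ and satisfies $\theta(y)-\theta(y')\le\sigma_nq(y-y')$ on $Y$. By the induction hypothesis, $\theta=\ell$ on $A^{n-1}$.

Let $y_n\in A^{n-1}$ attain the minimum at $z_n$, and put $v_n:=z_n+\theta(z_n)e$. Let $g_n$ be the point of the segment $[y_n,v_n]$ with $\|\pi(v_n-g_n)\|=\varepsilon_n$. Then

$$\ell(w)=\sigma_nq(w)>0\quad\text{for }w\in\{v_n-y_n,\ g_n-y_n,\ v_n-g_n\}.\tag{17}$$

We have $\theta(v_n)=\ell(v_n)$, and (17) gives

$$\ell(g_n)=\theta(v_n)-\sigma_nq(v_n-g_n)\le\theta(g_n)\le\ell(y_n)+\sigma_nq(g_n-y_n)=\ell(g_n).$$

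So $\theta=\ell$ on $A^n:=A^{n-1}\cup\{g_n,v_n\}$, which proves (16). The other requirements follow from the convexity of $B'$ and from $\theta\ge0$.

The $k$th block is $A^N$. By (16) with $y'=a_k$, we have $0\le\ell\le k\beta\le r_k$ on it. Hence it lies in $k^{-1}\mathbb B$.

*Step 3: the problem.* Let $A$ be the union of $\{0\}$ and all blocks. It is a compact subset of $\mathbb B$. Take $W=Y$, $(u_0,y_0)=(0,0)$ and $F(u,x):=\{u^{m-1}x\}$. Put $X(u):=|u|A$, except that

$$X(t_n):=t_n\big(A\cup\{g_n-t_ne\}\big)$$

for the numbers $t_n$, $n\le N$, of each block.

The numbers of the $k$th block are at most $\phi(1/k)$. So the extra points accumulate only at the origin, and $\operatorname{gr}X$ is closed. Moreover,

$$|u|A\subseteq X^0_t(u)\subseteq|u|A+tu^2\mathbb B,\qquad F^0_t=F.$$

Thus (B) and (T) hold, $\lambda^*=\infty$, $G(1)=A$, and $H_{t_n}(1)=A\cup\{g_n-t_ne\}$.

*Step 4: the lower estimate.* Fix $\lambda>0$ and any $k\ge\max\{\lambda,1/\lambda\}$. In the $k$th block, choose $n\le N$ with $\sigma_n\le1/\lambda<\sigma_{n+1}$. Say that $y'$ *dominates* $y$ if $y-y'\in\operatorname{int}C_\lambda$.

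By (17), for $j>n$ both $g_j$ and $v_j$ are dominated by $y_j\in A^{j-1}$. By transitivity, every point of $A^N\setminus A^n$ is dominated by a point of $A^n$. By (16), no point of $A^n$ dominates $v_n$, and hence no point of the block does.

If $y\in A$ lies outside the block, then $\pi y\notin B_k$ and $\ell(y)\ge0$. Therefore

$$q(v_n-y)\ge\gamma(r_k-\beta)\ge k^2\beta\ge\max\{\lambda\ell(v_n-y),\varepsilon_n\}.\tag{18}$$

It follows that $v_n\in\mathrm{WMin}_\lambda A$.

On the other hand, $0<q(v_n-g_n)\le\varepsilon_n$, so

$$\ell(v_n-g_n+t_ne)=\sigma_nq(v_n-g_n)+t_n\ge\sigma_{n+1}q(v_n-g_n)>q(v_n-g_n)/\lambda.$$

Hence $g_n-t_ne$ dominates $v_n$. Every point of $\mathrm{WMin}_\lambda H_{t_n}(1)$ therefore lies in $A^{n-1}\cup\{g_n,g_n-t_ne\}$ or in $A\setminus A^N$. By the construction and (18), all such points are at distance at least $\varepsilon_n$ from $v_n$. Consequently,

$$\Delta_{\lambda,1}(t_n)\ge\varepsilon_n\ge k\psi(t_n),\qquad t_n\le\phi(1/k).$$

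Letting $k\to\infty$ completes the proof. □

**Remark 4.2** Let $p\ge2$. Under (B) and (T), the remainder is $O\big((t\log^\alpha(1/t))^{1/p}\big)$ for every $\alpha>1$ and almost every $\lambda<\lambda^*$. With $\alpha=1$, this estimate can fail for all $\lambda$ at once.

## 5 Perspectives

Theorem 4.2 does not cover the threshold $\lambda=\lambda^*$, where $y_0$ is not properly efficient, and its part (iii) leaves out the direction $u=0$. It would be useful to describe the possible derivatives in these two cases.

Our proofs use the finite dimension of $Y$ and the interior of $C$. Extensions to infinite dimensional objective spaces, and to the nonsolid cones proposed in [1], need further arguments. One may also ask for remainder estimates that are uniform in the direction, for the best rate when the data are semialgebraic, and for an analogue of Theorem 4.2(iii) under proto-differentiability in the sense of [16].
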